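\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\OSE}{\mathbf{OSE}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimistic Scope Exploration for Infinitely Many-Armed Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for a good arm in an infinite reservoir whose distribution is unknown and possibly unbounded. Pilliat showed that the algorithm $\OSE$ recommends, at all times, an arm whose rank is controlled by a rank-corrected inverse squared gap function. We give a short, self-contained proof of this theorem. Each arm is assigned a quota of pulls. One Chernoff bound shows that some arm exceeds its quota, and one chain of inequalities shows that any such arm certifies the recommendation. The proof needs no dyadic decomposition, no uniform control of empirical quantiles, and no separate analysis of good and bad arms. For the same algorithm and tuning, it lowers the logarithmic factor from $2^{30}\log^4(5t/\delta)$ to $2^{13}\log^2(5t/\delta)\log^2(et)$.
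\end{abstract}

\section{Introduction}

A learner who faces infinitely many arms can try only a few of them and will in general never meet the best one. A realistic goal is to name, whenever asked, an arm that lies in a small top fraction of the reservoir. Pilliat \cite{pilliat} proved that one simple algorithm does this without any knowledge of the reservoir. The purpose of this paper is to simplify the proof.

We use the model of \cite{pilliat}. Arms are indexed by $a=1,2,\dots$, and the $i$-th pull of arm $a$ returns
\[
X_{a,i}=\mu_a+\varepsilon_{a,i},\qquad\text{where }\ \mu_a=\lambda_{\gamma(a)} .
\]
The \emph{ranks} $\gamma(a)$ are i.i.d.\ uniform on $(0,1]$. The unknown quantile function $\lambda:(0,1]\to\mathbb R$ is nonincreasing and right-continuous, so small ranks are desirable. An arm of rank at most $\rho$ is called \emph{top-$\rho$}. For each arm, the variables $(\varepsilon_{a,i})_{i\ge1}$ are independent and centered, and $\EE e^{\theta\varepsilon_{a,i}}\le e^{\zeta^2\theta^2/2}$ for all real $\theta$. At time $t$ the learner pulls an arm $\hat a_t$ and then recommends an arm $\hat r_t$. We want a bound on $\gamma(\hat r_t)$ that holds with probability $1-\delta$ for all $t$ at once.

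\subsection{Related Work}

Carpentier and Valko \cite{cv} determined the minimax simple regret, up to logarithmic factors, for reservoirs that behave polynomially near their right endpoint. Katz-Samuels and Jamieson \cite{kj} avoided shape assumptions by running an optimistic algorithm on subsets of arms of many different sizes. Zhao, Stephens, Szepesv\'ari and Jun \cite{zhao} combined this device with Sequential Halving.

The closest work is \cite{pilliat}, to which the algorithm, the complexity measure and the theorem are due. Its proof is the only earlier one we know of. (Our numbering and comparisons refer to the arXiv version.) It rests on three concentration lemmas: one for the noise, one for the exploration scopes, and a Bernstein bound that is uniform over initial segments of arms and dyadic ranks. It first bounds the pulls of bad arms, one dyadic shell of ranks at a time, as in the peeling argument of \cite{cv}. It then counts the good arms in order to find one that was pulled often. Finally, it uses optimism a second time to show that this arm has a large lower confidence bound.

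From \cite{pilliat} we keep the idea of looking only at scopes just large enough to contain a top-$\rho$ arm. We also keep the comparison of upper confidence bounds with that arm, which is the classical argument of \cite{auer}. Choosing an arm by a weighted pigeonhole principle and examining its last pull is a device used by Locatelli, Gutzeit and Carpentier \cite{lgc} for thresholding bandits. Truncating gaps at the target accuracy is standard in PAC identification; see for instance \cite{lucb}.

\subsection{Contributions}

First, we prove \cite[Theorem 2.1]{pilliat} by a single counting argument that treats all arms alike. The only outside result we use is Hoeffding's inequality.

Second, the argument gives a smaller logarithmic factor, which is quadratic in $\log(1/\delta)$. It is remarked without proof in \cite[Section 4.1]{pilliat} that such a dependence could be obtained. A short example, which plays no part in the main proof, shows that the exponent $2$ is optimal for this algorithm and tuning.

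\subsection{Technical Overview}

To show that $\gamma(\hat r_t)\le\eta$, it suffices to find one arm whose lower confidence bound exceeds $\lambda_\eta$. The simplification comes from not requiring in advance that this arm be good. We give every arm $a$ a quota of pulls proportional to $1/(\gamma(a)\vee\eta)$. If an arm exceeds its quota while competing with a top-$\rho$ arm, for a suitable $\rho<\eta$, then
\[
\text{its lower confidence bound is larger than }\lambda_{\gamma(a)\vee\eta}.
\]
A valid lower bound cannot exceed $\lambda_{\gamma(a)}$. So $\gamma(a)\vee\eta=\eta$, and this arm is the witness we need.

It remains to check that there are more pulls than the quotas allow. The total quota is a sum of bounded i.i.d.\ variables, and its mean comes from the integral $\int_0^1dx/(x\vee\eta)=\log(e/\eta)$. This integral replaces the dyadic shells, the uniform Bernstein bound and the count of good arms.

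\section{Main Result}

For $0<\rho<\nu\le1$, the rank-corrected inverse squared gap function of \cite{pilliat} is
\[
G(\rho,\nu)=\frac{\zeta^2\nu}{\rho(\lambda_\rho-\lambda_\nu)^2}\vee\frac1\rho ,
\]
with $G(\rho,\nu)=+\infty$ if $\lambda_\rho=\lambda_\nu$. It measures the cost of finding a top-$\rho$ arm and telling it apart from the arms of rank about $\nu$.

\begin{definition}[Sample complexity and smallest significant rank \cite{pilliat}]
For $\psi>0$, let
\[
S(\eta)=\inf_{0<\rho<\eta}\ \sup_{\eta\le\nu\le1}G(\rho,\nu),
\qquad
\eta_t^*(\psi)=\inf\{\eta\in(0,1):S(\eta)\le t/\psi\},
\]
where $\eta_t^*(\psi)=1$ if the last set is empty.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and run the algorithm $\OSE$ of Section~\ref{sec:algo} with $\beta_t=6\log(5t/\delta)$. Let $(\psi_t)$ be any sequence with
\[
\psi_t\ge2^{13}\log^2(5t/\delta)\log^2(et).
\]
With probability at least $1-\delta$, for all $t\ge1$,
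\[
\gamma(\hat r_t)\le\eta_t^*(\psi_t),\qquad\text{and hence}\qquad\lambda_{\gamma(\hat r_t)}\ge\lambda_{\eta_t^*(\psi_t)} .
\]
\end{theorem}

Theorem 2.1 of \cite{pilliat} has the same conclusion under the hypothesis $\psi_t\ge2^{30}\log^4(5t/\delta)$. It is a special case, because $\log(et)\le\log(5t/\delta)$. The proof occupies Appendices~\ref{sec:proof} and~\ref{sec:lemmas}.

\section{Algorithm}\label{sec:algo}

Write $N_{a,t}$ for the number of pulls of arm $a$ in the first $t$ steps, and $\overline X_{a,t}$ for the average of the rewards they returned. Set
\[
\UCB_{a,t}=\overline X_{a,t}+\zeta\sqrt{\beta_t/N_{a,t}},
\qquad
\LCB_{a,t}=\overline X_{a,t}-\zeta\sqrt{\beta_t/N_{a,t}},
\]
with the values $+\infty$ and $-\infty$ when $N_{a,t}=0$. At each time $t=1,2,\dots$, Optimistic Scope Exploration ($\OSE$, \cite[Algorithm 1]{pilliat}) does the following.
\begin{enumerate}
\item Draw a fresh independent uniform variable $U_t$ on $[0,1]$, and set the \emph{scope} $Z_t=\lfloor t^{U_t}\rfloor$.
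\item Pull an arm $\hat a_t$ that maximizes $\UCB_{a,t-1}$ over $a\le Z_t$.
\item Recommend an arm $\hat r_t$ that maximizes $\LCB_{a,t}$ over all $a$.
\end{enumerate}
Ties may be broken in any way.

\section{Implications of the Main Theorem}

Corollaries 2.2 and 4.1 of \cite{pilliat} are deduced from the main theorem by bounding $S$, and $\psi$ enters only through the ratio $t/\psi$. Those deductions therefore apply with the smaller factor of Theorem~\ref{thm:main}.

Section 4.1 of \cite{pilliat} asks whether $\OSE$ can achieve a dependence of order $\log(1/\delta)$. For the tuning $\beta_t=6\log(5t/\delta)$ the answer is no. We make no claim about other tunings.

\begin{proposition}
Let $\lambda_\eta=\mathbf 1\{\eta<1/2\}$ and $\zeta=1$, and let the noise be identically zero. Let $k$ be a sufficiently large even integer, $\delta=2^{-k-2}$ and $t=k^2/4$. With the tuning of Theorem~\ref{thm:main}, $\PP(\mu_{\hat r_t}=0)\ge2\delta$.
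\end{proposition}

In this example $S(1/2)=2$. The conclusion of Theorem~\ref{thm:main} thus requires $\psi_t>t/2\asymp\log^2(1/\delta)$, at a time when $\log t\asymp\log\log(1/\delta)$. This rules out every factor $C\log^p(5t/\delta)\log^q(et)$ with $p<2$.

\begin{proof}
The number of times $s\le t$ with $Z_s=1$ is a sum of independent indicators, with mean at least $t\log2/\log t\ge8k$. By Chebyshev's inequality it exceeds $4k$ with probability at least $1/2$. Independently, arms $1,\dots,k$ all have mean $0$ with probability $2^{-k}$. Assume both events, which together have probability at least $2\delta$. Note that $\beta_s\ge4k$ for all $s\ge1$.

At every time $1\le s\le t$, some arm $b\le k$ has at most $t/k=k/4$ pulls, so that $\UCB_{b,s}\ge2\sqrt{\beta_s/k}>1+\sqrt{\beta_s/k}$. Every scope that contains an arm of mean $1$ also contains $b$. Hence no arm $a$ of mean $1$ is pulled more than $k$ times by time $t$. Since $N_{1,t}>4k$, every such arm satisfies $\LCB_{a,t}\le1-\sqrt{\beta_t/k}\le-\frac12\sqrt{\beta_t/k}<\LCB_{1,t}$.
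\end{proof}

\begin{thebibliography}{9}

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{cv}
A.~Carpentier and M.~Valko.
Simple regret for infinitely many armed bandits.
In \emph{ICML}, 2015. arXiv:1505.04627.

\bibitem{lucb}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits.
In \emph{ICML}, 2012.

\bibitem{kj}
J.~Katz-Samuels and K.~Jamieson.
The true sample complexity of identifying good arms.
In \emph{AISTATS}, 2020. arXiv:1906.06594.

\bibitem{lgc}
A.~Locatelli, M.~Gutzeit, and A.~Carpentier.
An optimal algorithm for the thresholding bandit problem.
In \emph{ICML}, 2016. arXiv:1605.08671.

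\bibitem{pilliat}
E.~Pilliat.
Adaptive algorithms for infinitely many-armed bandits: A unified framework.
\emph{Journal of Machine Learning Research}, 27(192):1--25, 2026. arXiv:2510.27319.

\bibitem{zhao}
Y.~Zhao, C.~Stephens, C.~Szepesv\'ari, and K.-S.~Jun.
Revisiting simple regret: Fast rates for returning a good arm.
In \emph{ICML}, 2023. arXiv:2210.16913.

\end{thebibliography}

\appendix

\section{Proof}\label{sec:proof}

For a given time $t$ we write
\[
L=\log(5t/\delta),\qquad\ell=\log(et),\qquad K=\frac{t}{84L\ell^2},
\]
so that $L\ge\ell\ge1$ and $\beta_t=6L$.

\subsection{High Probability Events}

We need two lemmas, both proved in Appendix~\ref{sec:lemmas}. The first is the usual statement that the confidence intervals are valid.

\begin{lemma}\label{lem:valid}
The event $\cE=\{\LCB_{a,s}\le\mu_a\le\UCB_{a,s}\text{ for all }a,s\}$ has probability at least $1-\delta/2$.
\end{lemma}

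The second says that the pulls made in competition with a top-$\rho$ arm outnumber the total quota. The quota of arm $a$ is $K\rho/(\gamma(a)\vee\eta)$.

\begin{lemma}\label{lem:quota}
Fix $t$, $\rho$ and $\eta$ with $1/K\le\rho<\eta<1$, and set
\[
m=\lceil2L/\rho\rceil,\qquad
\cT=\{s\le t:m\le Z_s<2m\},\qquad
W=\sum_{a<2m}\frac{\rho}{\gamma(a)\vee\eta}.
\]
With probability at least $1-2e^{-2L}$, there is a top-$\rho$ arm $b\le m$, and $|\cT|>KW$.
\end{lemma}

\subsection{Analysis of the Algorithm, Proof of Theorem~\ref{thm:main}}

Fix $t$ and $\eta\in(0,1)$ with $S(\eta)\le t/\psi_t$. Since $84\cdot97<2^{13}$, we have $S(\eta)<K/(97L)$. So there is a deterministic $\rho<\eta$ such that
\[
K\ge97L\,G(\rho,\nu)\ge(16\beta_t+1)\,G(\rho,\nu)\qquad\text{for all }\nu\in[\eta,1].
\]
By the definition of $G$, this gives $\rho\ge1/K$ and, for all $\nu\in[\eta,1]$,
\begin{equation}\label{eq:gap}
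\lambda_\rho>\lambda_\nu
\qquad\text{and}\qquad
\frac{K\rho}{\nu}\ge\frac{16\zeta^2\beta_t}{(\lambda_\rho-\lambda_\nu)^2}+1 .
\end{equation}
In Steps 1 and 2 we assume that $\cE$ and the event of Lemma~\ref{lem:quota} hold.

\paragraph{Step 1: Some arm exceeds its quota.}
At the times in $\cT$ only arms $a<2m$ are pulled, and $|\cT|>KW$. Hence some arm $a$ is pulled at more than $K\rho/\nu$ of these times, where $\nu=\gamma(a)\vee\eta$. Let $s$ be the last time in $\cT$ at which $a$ is pulled. Then $N_{a,s-1}>K\rho/\nu-1$. By \eqref{eq:gap}, $N_{a,s-1}\ge1$ and
\[
w:=\zeta\sqrt{\beta_t/N_{a,s-1}}<\tfrac14(\lambda_\rho-\lambda_\nu).
\]

\paragraph{Step 2: This arm certifies the recommendation.}
Since $b\le m\le Z_s$, arm $b$ was available at time $s$, so $\UCB_{a,s-1}\ge\UCB_{b,s-1}\ge\mu_b\ge\lambda_\rho$. The confidence intervals of $a$ at times $s-1$ and $t$ both contain $\mu_a$. Both have length at most $2w$, because $\beta_{s-1}\le\beta_t$ and $N_{a,t}\ge N_{a,s-1}$. Therefore
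\[
\LCB_{a,t}\ \ge\ \mu_a-2w\ \ge\ \UCB_{a,s-1}-4w\ \ge\ \lambda_\rho-4w\ >\ \lambda_\nu .
\]
As $\LCB_{a,t}\le\lambda_{\gamma(a)}$, we cannot have $\nu=\gamma(a)$. Thus $\nu=\eta$, and
\[
\lambda_{\gamma(\hat r_t)}\ \ge\ \LCB_{\hat r_t,t}\ \ge\ \LCB_{a,t}\ >\ \lambda_\eta .
\]
Since $\lambda$ is nonincreasing, $\gamma(\hat r_t)<\eta$.

\paragraph{Step 3: Union bound over time.}
We have shown that, whenever $S(\eta)\le t/\psi_t$,
\[
\PP\big(\cE\cap\{\gamma(\hat r_t)>\eta\}\big)\le2e^{-2L}=\frac{2\delta^2}{25t^2}.
\]
Letting $\eta$ decrease to the infimum of such values gives the same bound for $\eta=\eta_t^*(\psi_t)$. If there is no such value, then $\eta_t^*(\psi_t)=1$ and the bound is trivial. The conclusion of the theorem therefore fails with probability at most $\PP(\cE^c)+\sum_{t\ge1}2\delta^2/(25t^2)\le\delta$. \qed

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
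Hoeffding's inequality for sub-Gaussian sums \cite[Chapter 2]{blm} states that, for all $a,n\ge1$ and $x>0$,
\[
\PP\bigg(\Big|\frac1n\sum_{i\le n}\varepsilon_{a,i}\Big|>\zeta\sqrt{x/n}\bigg)\le2e^{-x/2}.
\]
Apply it to every pair $(a,n)$ with $x=\beta_{a\vee n}$. Fewer than $2k$ pairs have $a\vee n=k$, so the total failure probability is at most $\sum_{k\ge1}4k\,(\delta/(5k))^3\le\delta/2$. If $n=N_{a,s}\ge1$, then $a\vee n\le s$, since no scope up to time $s$ exceeds $s$. Hence $\beta_{a\vee n}\le\beta_s$, and $\cE$ holds whenever no pair fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
The probability that none of the first $m$ arms is top-$\rho$ is $(1-\rho)^m\le e^{-2L}$.

For the second claim, note that $1\le1/\eta\le K\le t$ and $m\le3L/\rho\le3LK\le t/4$. So at least $t/2$ times $s$ lie in $[2m,t]$. Each of them belongs to $\cT$ with probability $\PP(m\le s^{U_s}<2m)=\log2/\log s\ge2/(3\ell)$. Thus
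\[
\EE|\cT|\ge\frac{t}{3\ell}=28KL\ell,
\qquad\text{while}\qquad
\EE W\le2m\rho\int_0^1\frac{dx}{x\vee\eta}=2m\rho\log\frac e\eta\le6L\ell .
\]
Both $W$ and $|\cT|/K=\sum_{s\le t}\mathbf 1\{s\in\cT\}/K$ are sums of $[0,1]$-valued variables, and all these variables are independent. For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So each such variable $Y$ satisfies $\EE e^{Y}\le e^{2\EE Y}$ and $\EE e^{-Y}\le e^{-\EE Y/2}$. By Markov's inequality,
\[
\PP(|\cT|\le KW)\le\EE\,e^{W-|\cT|/K}\le\exp\Big(2\,\EE W-\frac{\EE|\cT|}{2K}\Big)\le e^{12L\ell-14L\ell}\le e^{-2L}.\qedhere
\]
\end{proof}

\end{document}
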